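# A Tight Cheeger-type Inequality for Constrained Clustering with Harmonic Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected must-link graph $G$ and a cannot-link graph $H$ on the same $n$ vertices, spectral methods for constrained clustering compute the smallest generalised eigenvalue $\lambda$ of the two Laplacians. The best cut ratio can exceed $\lambda$ by a factor of $n-1$. We prove that almost all of this loss disappears if cuts are replaced by *harmonic labellings*, the soft labels that label propagation in $G$ produces from two seed sets. For every $H$, some harmonic labelling has Rayleigh quotient $O((\log\log n)^2)\cdot\lambda$, and this factor is optimal. In this bound $n$ can be replaced by the inverse spectral gap of either graph. For polynomially bounded integer weights, a randomised algorithm finds such seed sets in nearly-linear time.

## 1. Introduction

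Many clustering tasks come with two kinds of pairwise information: pairs that should stay together and pairs that should be separated. Constrained clustering records them in a must-link graph $G$ and a cannot-link graph $H$ on a common set $V$ of $n$ vertices. Writing $\mathcal E_G(f)=\sum_{uv}w^G_{uv}(f(u)-f(v))^2$, the cut objective and its spectral relaxation are

$$\Phi^G_H=\min_{S\subset V}\frac{w^G(S,V\setminus S)}{w^H(S,V\setminus S)},\qquad \lambda=\min_{f:V\to\mathbb R}\frac{\mathcal E_G(f)}{\mathcal E_H(f)}.$$

Here and below, minima of ratios range over positive denominators.

Fabila Carrasco & Sun (2025) proved that $\Phi^G_H\le4\sqrt{\lambda/\gamma_H}$ once the degrees of the two graphs have been equalised, where $\gamma_H$ is the normalised spectral gap of $H$. This bound loses a square root, and it says nothing when the cannot-link pairs form a disconnected graph. Some loss is unavoidable for cuts. If $G$ is a path and $H$ is one edge joining its ends, then $\Phi^G_H=1$ and $\lambda=1/(n-1)$. What, then, does a small generalised eigenvalue certify about an arbitrary pair of graphs?

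We show that it certifies two good *seed sets*. For disjoint non-empty $A,B\subset V$, give the label $+1$ to $A$ and $-1$ to $B$. Let $h_{A,B}(v)$ be the expected label of the first seed hit by the random walk in $G$ from $v$. This is the label propagation rule of Zhu et al. (2003), and we call $h_{A,B}$ a harmonic labelling. Define

$$\Psi^G_H=\min_{A,B}\frac{\mathcal E_G(h_{A,B})}{\mathcal E_H(h_{A,B})}.$$

The numerator is four times the effective conductance between $A$ and $B$. The denominator measures how far apart the propagated labels place the cannot-link pairs. Taking $B=V\setminus A$ gives the cut ratio, so $\lambda\le\Psi^G_H\le\Phi^G_H$.

Our main result is that, for every connected $G$ and every $H$ with at least one edge,

$$\Psi^G_H\le C(\log\log D)^2\,\lambda,\qquad D=\max\Big\{16,\ \min\Big\{n,\frac1{\gamma_G},\frac1{\gamma_H}\Big\}\Big\},\tag{1}$$

where $C$ is an absolute constant. No relation between the degrees is needed, and $H$ may be disconnected.

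**Related work.** Earlier Cheeger-type inequalities for a pair of graphs concern $\Phi^G_H$, and their loss is polynomial in an expansion parameter (Cucuringu et al., 2016; Koutis et al., 2023; Fabila Carrasco & Sun, 2025). Semidefinite programming approximates $\Phi^G_H$ within $O(\sqrt{\log n})$ (Chang et al., 2024). Under the Unique Games Conjecture, there is no Cheeger-type approximation for general $H$ (Trevisan, 2013). Our output is a soft labelling, and we do not improve the approximation of $\Phi^G_H$.

The closest results are those of Schild (2018) and Miller et al. (2018). They remove the square root from the Cheeger inequality of a single graph by using effective conductances between sets, as Maz'ya's isocapacitary inequalities do for domains. In our notation, the second paper gives $\Psi^G_H\le4\lambda$ when $H$ is a complete graph with product weights. For an arbitrary measure on pairs of points, Maz'ya (2008) characterised when an $L_q$ norm of differences is bounded by the $L_p$ norm of the gradient, for $q\ge p=1$ and for $q>p>1$. For $p=q>1$ he gave a sufficient condition. Our problem is the case $p=q=2$ on graphs.

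We borrow several ideas. The dyadic summation in Section 3.3 is that of the Rademacher–Menshov theorem. Random spanning forests were studied as estimators of regularised Laplacian systems by Pilavcı et al. (2021), building on Avena & Gaudillière (2018). Our lower bound transfers to graphs the unboundedness of triangular truncation (Kwapień & Pełczyński, 1970), and it is modelled on the counterexample to the vector Carleson embedding theorem (Nazarov et al., 2002).

**Contribution.** We prove (1) in Theorem 3.3. To our knowledge, it is the first Cheeger-type inequality with a doubly logarithmic loss for arbitrary cannot-link graphs. Theorem 3.5 attains this bound in randomised nearly-linear time for polynomially bounded integer weights. Theorem 4.1 shows that the factor $(\log\log D)^2$ is optimal.

## 2. Background & Preliminaries

Throughout, $G$ and $H$ are undirected loopless graphs with positive edge weights, $G$ is connected, and $H$ has at least one edge. Norms and inner products use the counting measure, and $\log$ has base two. For $q:V\to\mathbb R_{\ge0}$ we write $\|f\|_q^2=\sum_vq(v)f(v)^2$.

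**The Laplacian.** Let $(Lf)(u)=\sum_vw^G_{uv}(f(u)-f(v))$, so that $\mathcal E_G(f)=\langle f,Lf\rangle$. The normalised spectral gap $\gamma_G$ is the largest number such that

$$\gamma_G\min_{c\in\mathbb R}\sum_v\deg_G(v)(f(v)-c)^2\le\mathcal E_G(f)\quad\text{for all }f.$$

We define $\gamma_H$ in the same way, and it may be zero.

**Harmonic labellings.** The function $h=h_{A,B}$ takes values in $[-1,1]$ and satisfies $Lh=0$ outside $A\cup B$. It is maximal on $A$ and minimal on $B$, so $Lh\ge0$ on $A$ and $Lh\le0$ on $B$. Hence

$$\|h\|_\infty=1,\qquad\|Lh\|_1=\mathcal E_G(h).\tag{2}$$

For an arbitrary function $g$ we put $\operatorname{cost}(g)=\|g\|_\infty\|Lg\|_1$.

**Negative self-loops.** A negatively signed loop of weight $q(v)/4$ at $v$ adds $q(v)f(v)^2$ to the energy. The resulting signed Laplacian is $L+\operatorname{diag}(q)$, which is positive definite when $q\ne0$. Fabila Carrasco & Sun add one such loop to $H$ for invertibility. We add them to $G$, with weights determined by the eigenvector and the constraints.

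**Random forests.** Fix a non-empty root set $S$ in a connected weighted graph. Choose a spanning forest with exactly one root in each tree, with probability proportional to the product of its edge weights. By Wilson (1996), the forest path from $v$ to $S$ is distributed as the loop-erasure of the random walk from $v$ stopped at $S$. In particular, the last edges of the path and of the walk have the same law.

## 3. Algorithm & Analysis

The algorithm has three stages. It first replaces the generalised eigenvector by a function with $O(\log D)$ relevant scales. It then smooths and folds this function until its cost is small compared with its $H$-energy. Finally, it reads the seeds off a random spanning tree. The proofs of Lemma 3.1 and Theorem 3.5 are in Appendix A.

### 3.1. Preprocessing the Eigenvector

**Lemma 3.1.** *There is a non-constant $f:V\to[0,1]$ such that*

$$\mathcal E_G(f)\le256\,\lambda\sum_{uv:\ |f(u)-f(v)|\ge D^{-2}}w^H_{uv}(f(u)-f(v))^2.$$

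*It can be chosen from an explicit list of candidates, built from any non-constant $x$ with $\mathcal E_G(x)\le2\lambda\mathcal E_H(x)$.*

### 3.2. Rounding with a Spanning Tree

Let $g$ satisfy $\mathcal E_H(g)>0$, and scale it so that $\|g\|_\infty=1/2$. Put $y(v)=1$ if $(Lg)(v)\ge0$, and $y(v)=-1$ otherwise. Define

$$q(v)=\frac{(Lg)(v)}{y(v)-g(v)}\ge0.$$

Since $g$ is not constant, $q\ne0$. Add a vertex $o$ to $G$ and join it to each $v$ with weight $q(v)$. Draw a spanning tree with probability proportional to the product of its weights, and let $S$ be the set of neighbours of $o$ in the tree.

The rounding returns $A=\{v\in S:y(v)=1\}$ and $B=S\setminus A$. Let $h$ be the harmonic extension of $y|_S$ in $G$. It equals $h_{A,B}$ if both sets are non-empty, and it is constant otherwise.

**Lemma 3.2.** *Let $\rho=\operatorname{cost}(g)/\mathcal E_H(g)$. With probability at least $\lambda/(8\rho)$, we have $\mathcal E_H(h)>0$ and $\mathcal E_G(h)\le8\rho\,\mathcal E_H(h)$. In particular, $\Psi^G_H\le8\rho$.*

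*Proof.* Let $s(v)\in S$ be the last vertex before $o$ on the tree path from $v$, and let $z(v)=\mathbb E\,y(s(v))$. By Wilson's theorem, $z(v)$ is the expected label of the vertex from which the walk started at $v$ first steps to $o$. Conditioning on the first step gives $(L+\operatorname{diag}(q))z=qy$. By the choice of $q$, the function $g$ solves the same system, so $z=g$.

Given $S$, deleting $o$ leaves a random forest of $G$ rooted at $S$. Wilson's theorem now gives $\mathbb E[y(s(v))\mid S]=h(v)$. Therefore $\mathbb Eh=g$.

The function $Lh$ is supported on $S$, where $h=y$. Hence

$$\mathbb E\,\mathcal E_G(h)=\mathbb E\langle y,Lh\rangle=\langle y,Lg\rangle=\|Lg\|_1=2\rho\,\mathcal E_H(g).$$

Put $X=\mathcal E_H(h)^{1/2}$, $Y=\mathcal E_G(h)^{1/2}$ and $\beta=\mathcal E_H(g)^{1/2}$. Then $\mathbb EY^2=2\rho\beta^2$, and $\mathbb EX\ge\beta$ by convexity. Let $p$ be the probability of the event in the lemma. Outside this event $X\le Y/\sqrt{8\rho}$, while $X\le Y/\sqrt\lambda$ always holds. By Cauchy–Schwarz,

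$$\beta\le\mathbb EX\le\sqrt{\frac{\mathbb EY^2}{8\rho}}+\sqrt{\frac{p\,\mathbb EY^2}{\lambda}}=\frac\beta2+\beta\sqrt{\frac{2p\rho}\lambda}.$$

Thus $p\ge\lambda/(8\rho)$. □

### 3.3. A Cheeger-type Inequality for Harmonic Labellings

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. If $G$ is connected, $H$ has at least one edge, and $D$ is as in (1), then*

$$\lambda\le\Psi^G_H\le C(\log\log D)^2\,\lambda.$$

*Proof.* The first inequality holds by definition. For the second, Lemma 3.2 shows that it is enough to find $g$ with $\operatorname{cost}(g)/\mathcal E_H(g)=O((\log\log D)^2\lambda)$.

**Step 1: scales.** Take $f$ from Lemma 3.1, and write $\mathcal E=\mathcal E_G(f)$. Let $K=2^r$ be the least power of two with $2^K>D^2$. Then $1\le r\le\log\log D+2$.

Put $\delta_k=2^{-k}$. For $1\le k\le K$, let $E_k$ consist of the edges $uv$ of $H$ with

$$\delta_k<|f(u)-f(v)|\le2\delta_k,$$

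and let $d_k(v)$ be the weighted degree of $v$ in $E_k$. Define

$$W=\sum_{k=1}^K\delta_k^2\,w^H(E_k),\qquad\mu=\mathcal E/W.$$

Every edge counted in Lemma 3.1 lies in some $E_k$, so $\mu\le1024\lambda$.

**Step 2: smoothing with negative self-loops.** Set $q_0=0$ and $q_k=2q_{k-1}+32\mu d_k$. Let $f_k$ minimise

$$J_k(g)=\mathcal E_G(g)+\|g-f\|_{q_k}^2,$$

taking $f_k=0$ when $q_k=0$. Thus

$$(L+\operatorname{diag}(q_k))f_k=q_kf.\tag{3}$$

Truncation to $[0,1]$ does not increase $J_k$, so $f_k$ takes values in $[0,1]$. The minimum values $J_k^*$ satisfy $0\le J_k^*\le J_k(f)=\mathcal E$.

Let $a<b$. Expanding $J_a$ about its minimiser gives $J_a(f_b)\ge J_a^*+\mathcal E_G(f_b-f_a)$. Since $q_b-q_a\ge q_b/2$, we obtain

$$J_b^*-J_a^*\ge\mathcal E_G(f_b-f_a)+\tfrac12\|f_b-f\|_{q_b}^2.\tag{4}$$

Summing over consecutive indices gives

$$\sum_k\|f_k-f\|_{q_k}^2\le2\mathcal E.\tag{5}$$

Next, $q_k=32\mu\sum_{j\le k}2^{k-j}d_j$ and $\sum_j\delta_j^2\|d_j\|_1=2W$. Therefore

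$$\sum_k\delta_k^2\|q_k\|_1=32\mu\sum_j\delta_j^2\|d_j\|_1\sum_{k=j}^K2^{j-k}\le128\,\mathcal E.$$

By (3), $\|Lf_k\|_1=\|q_k(f-f_k)\|_1\le\|q_k\|_1^{1/2}\|f-f_k\|_{q_k}$. Cauchy–Schwarz and (5) now give

$$\sum_k\delta_k\|Lf_k\|_1\le16\,\mathcal E.\tag{6}$$

The bound in (6) does not grow with the number of scales.

**Step 3: most constraints survive.** Call $uv\in E_k$ *good* if $|f_k(u)-f_k(v)|\ge\delta_k/2$. Every other edge of $E_k$ satisfies

$$(f_k-f)(u)^2+(f_k-f)(v)^2\ge\delta_k^2/8.$$

By (5) and $q_k\ge32\mu d_k$, the total contribution of these edges to $W$ is at most

$$8\sum_k\|f_k-f\|_{d_k}^2\le\frac8{32\mu}\cdot2\mathcal E=\frac W2.$$

Hence good edges contribute at least $W/2$.

**Step 4: folding.** A *block* is an interval $(a,b]\subseteq(0,K]$ whose length is one of $1,2,4,\dots,K$ and divides $a$. For each block put $F=F_{a,b}=f_b-f_a$ and $\delta=\delta_b$, and form the functions

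$$\delta\cos(2^{-j}F/\delta),\qquad\delta\sin(2^{-j}F/\delta),\qquad0\le j\le K.\tag{7}$$

Let $\mathcal F$ be the list of all these functions, over all blocks.

Each function in (7) has the form $g=\phi\circ F$, where $|\phi|\le\delta$, $|\phi'|\le2^{-j}$ and $|\phi''|\le4^{-j}/\delta$. Taylor's formula at $F(u)$ gives

$$|(Lg)(u)|\le2^{-j}|(LF)(u)|+\frac{4^{-j}}{2\delta}\sum_vw^G_{uv}(F(u)-F(v))^2.$$

So $\operatorname{cost}(g)\le2^{-j}\delta\|LF\|_1+4^{-j}\mathcal E_G(F)$. The functions of one block therefore have total cost at most $4(\delta\|LF\|_1+\mathcal E_G(F))$.

Consider the blocks of one fixed length. By (4), their energies $\mathcal E_G(F_{a,b})$ sum to at most $\mathcal E$. We also have

$$\delta_b\|LF_{a,b}\|_1\le\delta_b\|Lf_b\|_1+\delta_a\|Lf_a\|_1,$$

and by (6) these terms sum to at most $32\mathcal E$. There are $r+1$ lengths, so

$$\sum_{g\in\mathcal F}\operatorname{cost}(g)\le132(r+1)\,\mathcal E.\tag{8}$$

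**Step 5: the folded functions separate good edges.** Fix a block and two vertices $u,v$. Put $z_j=2^{-j}|F(u)-F(v)|/\delta$. The two functions of index $j$ in (7) contribute $4\delta^2\sin^2(z_j/2)$ to $\sum_g(g(u)-g(v))^2$.

Take the least $j\ge0$ with $z_j\le2$. It is at most $K$, because $|F(u)-F(v)|\le2$ and $\delta\ge2^{-K}$. For this $j$ we have $z_j\ge\min\{z_0,1\}$ and $4\sin^2(z_j/2)\ge z_j^2/2$. Hence

$$\sum_{g\in\mathcal F}(g(u)-g(v))^2\ge\frac12\sum_{\text{blocks }(a,b]}\min\{|F_{a,b}(u)-F_{a,b}(v)|,\delta_b\}^2.\tag{9}$$

Now let $uv\in E_k$ be good. The binary expansion of $k$ splits $(0,k]$ into at most $r$ blocks. Their functions $F_{a,b}$ sum to $f_k$, and each has $\delta_b\ge\delta_k$. The corresponding minima in (9) therefore sum to at least

$$\min\{|f_k(u)-f_k(v)|,\delta_k\}\ge\delta_k/2.$$

By Cauchy–Schwarz, the right side of (9) is at least $\delta_k^2/(8r)$. Summing over good edges with their weights, and using Step 3, we get

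$$\sum_{g\in\mathcal F}\mathcal E_H(g)\ge\frac W{16r}.\tag{10}$$

By (8) and (10), some $g\in\mathcal F$ with $\mathcal E_H(g)>0$ satisfies

$$\frac{\operatorname{cost}(g)}{\mathcal E_H(g)}\le2112\,r(r+1)\,\mu=O\big((\log\log D)^2\lambda\big).\qquad\square$$

Algorithm 1 follows the proof. It tries every value of $r$, so it does not need to know the spectral gaps.

> **Algorithm 1: Seed selection**
>
> **Input:** graphs $G$ and $H$. **Output:** seed sets $A,B$.
>
> 1. Compute a non-constant $x$ with $\mathcal E_G(x)\le2\lambda\mathcal E_H(x)$.
> 2. For each candidate $f$ of Lemma 3.1 and each integer $1\le r\le\log\log\max\{n,16\}+2$ with $W>0$, solve the systems (3) and form the functions (7).
> 3. Among all these functions, choose $g$ minimising $\operatorname{cost}(g)/\mathcal E_H(g)$.
> 4. Run the rounding of Section 3.2 on $g$ independently $\Theta(\log^2n)$ times, and return the pair with the smallest ratio.

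The classical sweep writes $|f(u)-f(v)|$ as a non-negative combination of cut metrics, for all pairs at once. Theorem 3.3 gives a counterpart for squared differences, in which $H$ no longer appears.

**Corollary 3.4.** *Let $G$ be connected with $n\ge16$, and let $f:V\to\mathbb R$. There are coefficients $c_{A,B}\ge0$ such that*

$$\sum_{A,B}c_{A,B}\,(h_{A,B}(u)-h_{A,B}(v))^2\ge(f(u)-f(v))^2\quad\text{for all }u,v,$$

*and $\sum_{A,B}c_{A,B}\,\mathcal E_G(h_{A,B})\le C(\log\log n)^2\,\mathcal E_G(f)$.*

*Proof.* Minimising the last sum subject to the displayed constraints is a linear program. It is feasible because $h_{\{u\},\{v\}}$ separates $u$ from $v$. Its dual maximises $\mathcal E_H(f)$ over non-negative weights $w^H$ such that $\mathcal E_H(h)\le\mathcal E_G(h)$ for every harmonic labelling $h$. Any such non-zero $H$ has $\Psi^G_H\ge1$. By Theorem 3.3, $\mathcal E_H(f)\le\mathcal E_G(f)/\lambda\le C(\log\log n)^2\mathcal E_G(f)$. □

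### 3.4. Practical Considerations

Algorithm 1 uses polylogarithmically many linear systems and random spanning trees. Let $m$ be the total number of edges of $G$ and $H$.

**Theorem 3.5.** *Suppose that $G$ is connected, $H$ has at least one edge, and all weights are integers of size $n^{O(1)}$. Algorithm 1 can be implemented in time $m\log^{O(1)}n$. With high probability it returns $A,B$ with*

$$\frac{\mathcal E_G(h_{A,B})}{\mathcal E_H(h_{A,B})}=O\big((\log\log D)^2\big)\cdot\lambda.$$

*In particular, it approximates $\Psi^G_H$ within $O((\log\log D)^2)$.*

## 4. A Matching Lower Bound

The loss in Theorem 3.3 comes from the dyadic blocks. We now show that no other argument can reduce it.

**Theorem 4.1.** *There is a constant $c>0$ such that, for infinitely many $n$, there are connected $n$-vertex graphs $G,H$ with $\gamma_G,\gamma_H\ge n^{-3}$ and*

$$\Psi^G_H\ge c(\log\log n)^2\,\lambda.$$

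Thus (1) is tight in each of $n$, $1/\gamma_G$ and $1/\gamma_H$.

### 4.1. The Instance

Let $N$ be a large even integer and $R=N!$. For $1\le k\le N$ put

$$\sigma_k=R^{3k-2},\qquad\tau_k=R^{3k-1},\qquad\ell_k=R^{3k}.$$

Let $G$ be the grid with unit weights on $V=\prod_{j=1}^N\{0,\dots,\ell_j-1\}$. Then $n=R^{3N(N+1)/2}$, so $\log\log n=\Theta(\log N)$.

Put $c_{kj}=1/(j-k+1)$ for $j\ge k$, and $c_{kj}=0$ for $j<k$. The vector $a_k=\tau_k(c_{k1},\dots,c_{kN})$ has integer entries. Let $V_k=\{v\in V:v+a_k\in V\}$. The graph $H$ consists of $G$ together with an edge $\{v,v+a_k\}$ of weight $\tau_k^{-2}$ for every $k$ and every $v\in V_k$.

Both graphs contain a connected spanning subgraph with unit weights and have degrees at most $4N$. Their normalised gaps are therefore at least $1/(4Nn^2)\ge n^{-3}$.

Let $\partial_jg(v)=g(v+e_j)-g(v)$ if $v+e_j\in V$, and $\partial_jg(v)=0$ otherwise. Write $|\nabla g|=(\sum_j(\partial_jg)^2)^{1/2}$. Let $X_kg(v)=(g(v+a_k)-g(v))/\tau_k$ on $V_k$, and $X_kg(v)=0$ elsewhere. Then

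$$\mathcal E_G(g)=\sum_j\|\partial_jg\|_2^2,\qquad\mathcal E_H(g)=\mathcal E_G(g)+\sum_k\|X_kg\|_2^2.$$

The following estimates are proved in Appendix B.

**Lemma 4.2.** *For all $g:V\to\mathbb R$, all $j,k$ and all $t>0$:*

*(a) $\|\partial_je^{-tL}g\|_p\le t^{-1/2}\|g\|_p$ for $p\in\{1,\infty\}$;*

*(b) $\|\partial_jg\|_2\le\ell_j\|Lg\|_2$;*

*(c) $\|X_kg\|_2\le2\|g\|_2/\tau_k$ and $\|X_kg\|_2^2\le2\mathcal E_G(g)$;*

*(d) $\big\|X_kg-\mathbf 1_{V_k}\sum_jc_{kj}\partial_jg\big\|_2\le N^2\tau_k\|Lg\|_2$.*

### 4.2. Proof of Theorem 4.1

A linear function can vary in all $N$ directions at every vertex, and so collect the large row sums of $(c_{kj})$. We show that the different scales of a harmonic labelling barely overlap. It therefore sees only the rectangular corners of this matrix, which have bounded norm.

**Step 1: $\lambda$ is small.** Let $f(v)=\sum_jv_j$, so that $\mathcal E_G(f)\le Nn$. We have $|V_k|\ge(1-N/R)n\ge n/2$. For $k\le N/2$, on $V_k$ we have $X_kf=\sum_jc_{kj}\ge\ln(N/2)$. Hence

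$$\lambda\le\frac4{\ln^2(N/2)}.$$

It remains to prove that $\Psi^G_H\ge1/65$.

**Step 2: splitting a labelling.** Fix a harmonic labelling $h$, and put $\kappa=\mathcal E_G(h)$. With $\sigma_0=0$, write $h=\sum_{i=0}^Nh_i$, where

$$h_i=\big(e^{-\sigma_i^2L}-e^{-\sigma_{i+1}^2L}\big)h\quad(i<N),\qquad h_N=e^{-\sigma_N^2L}h.$$

The spectral multipliers of these pieces are non-negative and sum to one. Using also $1-e^{-s}\le\sqrt s$ and $\sqrt s\,e^{-s}\le1$, we obtain

$$\sum_i\mathcal E_G(h_i)\le\kappa,\qquad\|h_i\|_2\le\sigma_{i+1}\sqrt\kappa\ \ (i<N),\qquad\|Lh_i\|_2\le\frac{\sqrt\kappa}{\sigma_i}\ \ (i\ge1).\tag{11}$$

For $i<N$ we have $h_i=\int_{\sigma_i^2}^{\sigma_{i+1}^2}e^{-tL}Lh\,dt$. So (2) and Lemma 4.2(a) give

$$\|\partial_jh_i\|_\infty\le2/\sigma_i\ \ (i\ge1),\qquad\|\partial_jh_i\|_1\le2\sigma_{i+1}\kappa\ \ (i<N).\tag{12}$$

**Step 3: distant scales barely overlap.** Let $\Gamma=\sum_i|\nabla h_i|$, and expand $\|\Gamma\|_2^2$. By (11), the terms with $|i-i'|\le1$ total at most $3\kappa$. For $i'\ge i+2$, (12) gives

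$$\big\langle|\nabla h_i|,|\nabla h_{i'}|\big\rangle\le2N\sigma_{i+1}\kappa\cdot\frac{2N}{\sigma_{i'}}\le\frac{4N^2\kappa}{R^3}.$$

For large $N$ it follows that $\|\Gamma\|_2\le2\sqrt\kappa$. This step follows the Littlewood–Paley approach to Gagliardo–Nirenberg inequalities (Brezis & Mironescu, 2001).

**Step 4: linearising $X_k$.** For $i<k$, Lemma 4.2(c) and (11) give $\|X_kh_i\|_2\le2\sqrt\kappa/R$.

For $i>k$, part (d) and (11) let us replace $X_kh_i$ by $\mathbf 1_{V_k}\sum_jc_{kj}\partial_jh_i$, with an error of norm at most $N^2\sqrt\kappa/R$. By part (b), each term with $j<i$ in this sum has norm at most $\ell_{i-1}\sqrt\kappa/\sigma_i=\sqrt\kappa/R$. Consequently

$$X_kh=X_kh_k+\mathbf 1_{V_k}M_k+\eta_k,\qquad M_k=\sum_{i>k}\sum_{j\ge i}c_{kj}\partial_jh_i,\tag{13}$$

where $\|\eta_k\|_2\le2N^3\sqrt\kappa/R$.

**Step 5: Hilbert's inequality.** Fix $i$. The matrix $(c_{kj})_{k<i\le j}$ has entries $1/(s+t)$, where $s=i-k\ge1$ and $t=j-i+1\ge1$. By Hilbert's inequality its operator norm is at most $\pi$. The triangle inequality over $i$ gives

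$$\Big(\sum_kM_k(v)^2\Big)^{1/2}\le\pi\,\Gamma(v)\quad\text{for every }v.$$

Also, $\sum_k\|X_kh_k\|_2^2\le2\kappa$ by Lemma 4.2(c) and (11). For large $N$, (13) and Step 3 yield

$$\Big(\sum_k\|X_kh\|_2^2\Big)^{1/2}\le\big(\sqrt2+2\pi+2N^4/R\big)\sqrt\kappa\le8\sqrt\kappa.$$

Thus $\mathcal E_H(h)\le65\,\mathcal E_G(h)$ for every harmonic labelling. Together with Step 1, this gives $\Psi^G_H/\lambda=\Omega(\log^2N)=\Omega((\log\log n)^2)$. □

## 5. Conclusion

For a connected must-link graph and arbitrary cannot-link constraints, the generalised eigenvalue equals the value of the best pair of seed sets up to a factor of $O((\log\log n)^2)$. This factor is optimal, and it becomes a constant if either graph is an expander. For polynomially bounded integer weights, seeds meeting the bound can be found in randomised nearly-linear time. We have not optimised the constants or evaluated the algorithm experimentally. We leave open whether a method that does not compare against $\lambda$ can approximate $\Psi^G_H$ within a constant factor.

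## A. Omitted Details from Section 3

*Proof of Lemma 3.1.* Let $x$ be non-constant with $\mathcal E_G(x)\le2\lambda\mathcal E_H(x)$, and put $\gamma=\max\{\gamma_G,\gamma_H\}$. Either $D\ge n$ or $D\ge1/\gamma$. The list consists of the candidates from both cases.

*Case 1: $D\ge n$.* Consider the gaps between consecutive distinct values of $x$. A gap has class $i\in\mathbb Z$ if its length lies in $[n^i,n^{i+1})$. Let $x_i(v)$ be the total length of the class-$i$ gaps below $x(v)$. The candidates are the functions $x_i/n^{i+2}$. They take values in $[0,1]$, and their non-zero differences are at least $n^{-2}\ge D^{-2}$.

For a pair $u,v$ put $t_i=|x_i(u)-x_i(v)|$. Then $\sum_it_i=|x(u)-x(v)|$, which implies $\sum_i\mathcal E_G(x_i)\le\mathcal E_G(x)$.

Let $i$ be the largest class with $t_i>0$. The classes below $i-1$ contribute at most $n\cdot n^{i-1}\le t_i$. Hence

$$(x(u)-x(v))^2\le(2t_i+t_{i-1})^2\le5\sum_jt_j^2.$$

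So $\mathcal E_H(x)\le5\sum_i\mathcal E_H(x_i)$, and some non-constant $x_i$ satisfies $\mathcal E_G(x_i)\le10\lambda\mathcal E_H(x_i)$.

*Case 2: $D\ge1/\gamma$.* We use Maz'ya's dyadic truncation. Shift $x$ so that $\sum_v\deg_H(v)x(v)=0$. This shift minimises $\sum_v\deg_H(v)x(v)^2$. We claim that

$$\gamma\sum_v\deg_H(v)x(v)^2\le2\mathcal E_H(x).\tag{14}$$

For $\gamma=\gamma_H$ this is immediate. For $\gamma=\gamma_G$, testing $\lambda$ on the indicator of a vertex gives $\lambda\deg_H\le\deg_G$. The left side is then at most $\mathcal E_G(x)/\lambda\le2\mathcal E_H(x)$.

Call an edge $uv$ of $H$ *long* if $t>\frac{\sqrt\gamma}2M$, where $t=|x(u)-x(v)|$ and $M=\max\{|x(u)|,|x(v)|\}$. By (14), long edges carry at least half of $\mathcal E_H(x)$.

Consider a long edge, and assume by symmetry that $x(u)=M$. Since $t\le2M$, the interval $[M-t/4,M]$ lies in both $[x(v),x(u)]$ and $[M/2,M]$. The latter is covered by two intervals of the form $[2^i,2^{i+1}]$, each of length at most $M$. One of them, $I$, therefore meets $[x(v),x(u)]$ in length at least

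$$t/8\ge\sqrt\gamma\,|I|/16\ge D^{-2}|I|.$$

For each non-zero value of $x$, take the two intervals $I=\pm[2^i,2^{i+1}]$ associated with it in this way. Let $x_I$ be the truncation of $x$ to $I$. The candidates are the functions $(x_I-\min I)/|I|$.

Summing over distinct intervals, we have $\sum_I\mathcal E_G(x_I)\le\mathcal E_G(x)$. Counting only edges on which $x_I$ changes by at least $D^{-2}|I|$, the $H$-energies of the $x_I$ total at least $\mathcal E_H(x)/128$. Some candidate therefore satisfies the lemma. □

*Proof of Theorem 3.5.* We use two published algorithms.

- A symmetric diagonally dominant system with $O(m)$ non-zero entries can be solved to relative error $\varepsilon$ in the energy norm in randomised time $m\log^{O(1)}n\cdot\log(1/\varepsilon)$ (Spielman & Teng, 2014).
- A weighted random spanning tree of a graph with $O(m)$ edges can be sampled within total variation distance $\varepsilon$ in time $O(m\log m\log(m/\varepsilon))$ (Anari et al., 2021).

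Under the assumption on the weights, $\lambda$ and the non-zero eigenvalues of $L$ lie between $n^{-O(1)}$ and $n^{O(1)}$. We work to precision $n^{-c}$ for a sufficiently large constant $c$.

*Line 1.* Let $L_H$ be the Laplacian of $H$. On $\mathbf 1^\perp$, the operator $L^{+}L_H$ is self-adjoint and positive semi-definite for the energy inner product of $G$. Its largest eigenvalue is $1/\lambda$. With high probability, $O(\log n)$ power iterations from a random start give a vector with ratio at most $3\lambda/2$. We scale its range to $[0,1]$, so that its $G$-energy is at least $1/n$. Rounding to $O(\log n)$ bits then keeps the ratio below $2\lambda$.

*Lines 2–3.* Since $x$ has $O(\log n)$-bit entries, there are $O(\log n)$ candidates. Each pair $(f,r)$ requires $O(\log n)$ systems (3) and gives $O(\log^2n)$ functions. The quantities $\delta_K$, $W$ and $\mathcal E$ are at least $n^{-O(1)}$, and the systems have polynomial condition numbers. Numerical errors thus change the sums in (8) and (10) by at most $n^{-c+O(1)}$, which affects only the constants in those bounds. The selected $g$ has $\rho=O((\log\log D)^2\lambda)$.

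*Line 4.* Lemma 3.2 applies to the stored vector $g$. Each sample succeeds with probability $\Omega((\log\log D)^{-2})$, so one of the $\Theta(\log^2n)$ samples succeeds with high probability. Samples with an empty seed set are discarded. Each remaining sample is evaluated with one diagonally dominant system. Its labelling has $\mathcal E_G(h)\ge1/n$, so $\mathcal E_H(h)/\mathcal E_G(h)$ is computed with additive error $n^{-c+O(1)}$. A successful sample has $\mathcal E_H(h)/\mathcal E_G(h)\ge n^{-O(1)}$, so this selects the best sample up to a factor of two. □

## B. Omitted Details from Section 4

*Proof of Lemma 4.2.* Write $L=\sum_jL_j$, where $L_j=\partial_j^*\partial_j$. These operators are positive semi-definite and commute.

(a) We have $e^{-tL}=\prod_je^{-tL_j}$, and each factor is a contraction in both norms. It is therefore enough to treat a path on $\ell$ vertices. Reflect $g$ about the points $-1/2$ and $\ell-1/2$ to obtain a $2\ell$-periodic function on $\mathbb Z$. Then $e^{-tL}$ becomes convolution with the heat kernel $p_t$ of $\mathbb Z$, which is symmetric and unimodal. Its difference kernel has $\ell_1$-norm

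$$2p_t(0)=\frac1\pi\int_{-\pi}^{\pi}e^{-4t\sin^2(\theta/2)}\,d\theta\le\frac1\pi\int_{\mathbb R}e^{-4t\theta^2/\pi^2}\,d\theta\le t^{-1/2}.$$

Young's inequality on one period proves (a).

For the remaining parts we first show that, for all $j,j'$,

$$\|\partial_{j'}\partial_jg\|_2\le\|Lg\|_2.\tag{15}$$

For $j\ne j'$, the square of the left side is $\langle g,L_jL_{j'}g\rangle\le\langle g,L^2g\rangle$. For $j=j'$, the value $\partial_j\partial_jg(v)$ equals $-(L_jg)(v+e_j)$ if $v+e_j\in V$, and is zero otherwise. Its norm is thus at most $\|L_jg\|_2\le\|Lg\|_2$.

(b) The function $\partial_jg$ vanishes at the last vertex of each line in direction $j$. Up to sign, it is therefore a sum of at most $\ell_j$ translates of $\partial_j\partial_jg$, extended by zero. Now apply (15).

(c) The first bound is the triangle inequality. For the second, fix a monotone lattice path from $0$ to $a_k$. For $v\in V_k$, its translate by $v$ stays inside $V$. Hence

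$$X_kg(v)=\tau_k^{-1}\sum_{(b,j)}\partial_jg(v+b),\tag{16}$$

where $(b,j)$ runs over the steps $b\to b+e_j$ of the path. There are $\tau_kc_{kj}$ steps in direction $j$, so $\|X_kg\|_2\le\sum_jc_{kj}\|\partial_jg\|_2$. Cauchy–Schwarz and $\sum_jc_{kj}^2\le2$ finish the proof.

(d) The path has at most $N\tau_k$ steps. Telescoping along it and using (15) gives

$$\|\mathbf 1_{V_k}(\partial_jg(\cdot+b)-\partial_jg)\|_2\le N\tau_k\|Lg\|_2$$

for each step $(b,j)$. Summing these errors in (16) gives at most $N^2\tau_k\|Lg\|_2$. □
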